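# Fast recovery of evolutionary trees in polylogarithmic work space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a distance-based algorithm that recovers the topology of an evolutionary tree with $n$ leaves in $\mathcal O(n^2)$ time using $\mathcal O(\log^2 n)$ words of work space. For almost all trees, $\mathcal O((\log\log n)^2)$ words are enough. Earlier quadratic-time algorithms for short sequences use at least linear space. The algorithm applies to the general Markov model and to every regular distance estimator. We determine, for each weighted tree and up to an absolute constant, the estimation error at which its topology becomes ambiguous. The algorithm tolerates a fixed fraction of that error. In particular, it lowers the exponent of the tree depth in the sample length bound of Csűrös (2002) from 8 to 4, which is optimal for regular estimators. A slower variant uses a constant number of words and takes no input parameter.

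## 1 Introduction

How much of an evolutionary tree must be kept in memory while it is being recovered? Algorithms that work from short sequences can trust only the distances between nearby leaves. They compensate by maintaining a global structure, such as a partial tree or a clustering of the leaves. The HGT/FP algorithm of Csűrös (2002) does so in $\mathcal O(n^2)$ time and $\mathcal O(n)$ space. Linear space has been regarded as optimal because it is the size of the output (Csűrös and Kao 2001). An algorithm need not remember what it has already printed, however.

This paper improves the theorem on HGT/FP in two ways at once, while keeping the quadratic running time. It reduces the work space exponentially. It also replaces the sample length bound by one that is sharp for every individual tree. Our algorithm, called Triplet Walk (TW), walks around the unknown tree and prints the edges as it passes them.

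### 1.1 Sequence evolution and regular estimators

In the general Markov model, each of $\ell$ independent, identically distributed sites evolves down a binary tree over an alphabet of size $r$. Every edge $e$ has its own stochastic matrix $\mathbf M_e$ with $0<|\det \mathbf M_e|<1$, and every symbol has positive probability at every node. The task is to find the unrooted topology $\Psi$ from the sequences at the leaf set $L=\{1,\dots,n\}$. We assume $n\ge5$.

A distance-based algorithm views $\Psi$ as a *weighted tree*, with positive edge lengths. The *similarity* of nodes $x,y$ at distance $D_{xy}$ is $S_{xy}=e^{-D_{xy}}$, so similarities multiply along paths. The input is a symmetric nonnegative matrix $\hat S$ of estimated similarities between leaves.

**Definition 1.** Let $a\ge1$ and $b>0$. A random matrix $\hat S$ is an *$(a,b)$-regular estimator* at sample length $\ell$ if, for all leaves $u\ne v$ and all $t>0$,
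$$\mathbb P\{|\hat S_{uv}-S_{uv}|\ge t\}\le a e^{-b\ell t^2}.$$

This notion is due to Csűrös (2002), who writes it in relative form for $t<S_{uv}$. His analysis also needs control of larger deviations, since remote leaves must not appear close, and his concentration bounds provide it.

The general Markov model has such an estimator. If $\mathbf J_{uv}$ is the joint distribution of the symbols at $u$ and $v$, then the numbers $|\det\mathbf J_{uv}|$ are the leaf similarities of a weighted tree with topology $\Psi$ (Steel 1994). The empirical matrix satisfies $\mathbb E\det\hat{\mathbf J}_{uv}=\gamma\det\mathbf J_{uv}$ with $\gamma=\prod_{k<r}(1-k/\ell)$, and one site changes its determinant by at most $2(r-1)^{1-r}/\ell$ (Csűrös 2002, Lemmas 1 and 2). For $\ell\ge r^2$ we have $\gamma\ge1/2$. By the inequality of McDiarmid (1989), the LogDet estimator $\hat S_{uv}=|\det\hat{\mathbf J}_{uv}|/\gamma$ is then regular with $a=2$ and $b=(r-1)^{2r-2}/8$.

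### 1.2 Efficient reconstruction

Let $D_{\min}$ and $D_{\max}$ be the extreme edge lengths, and put $S_0=e^{-D_{\max}}$ and $S_1=1-e^{-D_{\min}}$. The *depth* $\varrho$ is the least number such that, after any edge is deleted, both of its endpoints are within $\varrho$ edges of a leaf. Erdős et al. (1999a) showed that $\varrho=\mathcal O(\log n)$ always, and that $\varrho=\mathcal O(\log\log n)$ for almost all trees under the uniform distribution. The proof of Theorem 4 of Csűrös (2002) gives HGT/FP success probability $1-\delta$ with
$$\ell=\mathcal O\!\left(\frac{\log(an/\delta)}{b\,S_0^{8\varrho+16}S_1^2}\right).$$

The exponent $4\varrho+\mathcal O(1)$ is not new in itself. Erdős et al. (1999a, 1999b) obtain it with slower algorithms. Csűrös and Kao (2001) obtain it in quadratic time for the Jukes-Cantor model, given a threshold that depends on $D_{\min}$. Later quadratic-time algorithms include those of Gronau et al. (2012) and Zhang et al. (2019). Daskalakis et al. (2006, 2011b) return a reliable forest when the data are insufficient. King et al. (2003) trade sequence length against the number of distance queries. For sufficiently short edges in restricted models, logarithmic sequence length is possible (Daskalakis et al. 2011a; Roch 2010), and so is subquadratic time (Brown and Truszkowski 2012). All of these algorithms store at least a linear amount of data. We know of no earlier one that combines polynomial sample length and quadratic time with sublinear work space.

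### 1.3 The margin of a tree

Our bounds use a single parameter in place of $\varrho$, $S_0$ and $S_1$.

**Definition 2.** Let $e=xy$ be an internal edge, and let $\theta=S_{xy}$. The other two edges at $x$ lead to leaf sets $A,A'$, and those at $y$ lead to $B,B'$. Let $\alpha\ge\alpha'$ be the largest similarities between $x$ and a leaf of $A$ and of $A'$, respectively. Define $\beta\ge\beta'$ at $y$ in the same way. Put
$$\kappa_e=(1-\theta^2)\min\Big\{\alpha\alpha',\ \beta\beta',\ \frac{\alpha'\beta}{\theta},\ \frac{\alpha\beta'}{\theta}\Big\}.$$
The *margin* $\kappa$ is the minimum of $\kappa_e$ over the internal edges.

Since $\alpha,\beta\ge S_0^{\varrho}$ and $\alpha',\beta'\ge S_0^{\varrho+1}$,
$$\kappa\ge S_1S_0^{2\varrho+1}.\tag{1}$$

The table compares the guarantees, omitting constant factors. Sample lengths are in units of $b^{-1}\log(an/\delta)$.

| Algorithm | Time | Words | Sample length | Extra input |
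|---|---|---|---|---|
| HGT/FP | $n^2$ | $n$ | $S_0^{-8\varrho-16}S_1^{-2}$ | none |
| TW | $n^2$ | $\varrho^2$ | $\kappa^{-2}\le S_0^{-4\varrho-2}S_1^{-2}$ | $\eta$ |
| Checked TW | $n^2\log^2n\,\log(2/\kappa)$ | $1$ | $\kappa^{-2}$ | none |

Here $\eta$ is the error bar of the estimator. For LogDet it is computed from $n,\ell,r,\delta$ and requires no knowledge of the tree. Section 4 gives lower bounds for the sample length and for the time.

The input is read-only and the output is write-only. A word holds an $\mathcal O(\log n)$-bit integer, or a number obtained from $\eta$ and entries of $\hat S$ by a bounded number of arithmetic operations. The output is a list of edges, in which each internal node is named by three leaves. For fixed $r$, the entries of $\hat S$ can be computed from the sequences on demand. This multiplies the time by $\ell$ and leaves the work space unchanged, so the matrix need not be stored either.

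## 2 The Triplet Walk algorithm

This section is deterministic. We use two conditions on the input $\hat S$ and $\eta>0$:
$$\text{(A)}\quad |\hat S_{uv}-S_{uv}|\le\eta\ \text{ for all leaves } u\ne v;\qquad\qquad \text{(B)}\quad \eta\le\kappa/110.$$
Both are assumed unless a statement says that (A) suffices. Boix-Adserà et al. (2021) use the same error model for trees without hidden nodes. Put $\epsilon=27\eta/\kappa$, so that $\epsilon<1/4$. Ties not otherwise resolved are broken by leaf label.

In §2.1 and §2.2 we show how to pass from a node to a neighbor in linear time and constant space. A tree whose nodes have fixed cyclic orders of their edges can be toured in constant space (Cook and McKenzie 1987). Our difficulty is that the description of a node depends on the route by which it was reached, so no such order is available. We construct one cheaply in §2.3 and assemble the algorithm in §2.4. The variant without parameters is in §2.5.

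### 2.1 Certifying quartets

A *branch* is the set of leaves on one side of an edge. For disjoint branches $X,Y$, let $S(X,Y)$ be the largest similarity between a leaf of $X$ and a leaf of $Y$. The *quality* of $u\in X$ is
$$q_X(u)=S_{xu}\big/\max_{s\in X}S_{xs},$$
where $x$ is any node on the other side of the edge. The ratio does not depend on $x$. We call $u$ *good* for $X$ if $q_X(u)\ge1/3$, and *best* if $q_X(u)=1$.

A leaf that is good for a branch is good for every smaller branch containing it. For leaves $u\in X$ and $v\in Y$ in disjoint branches, $S_{uv}=q_X(u)\,q_Y(v)\,S(X,Y)$.

**Lemma 1.**

*(i) Let an internal edge have similarity $\theta$, and put $\phi=1-\theta^2$. Let $X,X'$ be the two branches at one end, in either order, and let $Y=L\setminus(X\cup X')$. Then $S(X,X')\ge\kappa/\phi$ and $S(X,Y)\ge\theta^2\kappa/\phi$.*

*(ii) Every branch $X$ satisfies $S(X,L\setminus X)\ge\kappa$.*

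*(iii) Let $s^*$ be best for $X$, and let $c\notin X$ be a leaf with $S_{cs^*}\ge\kappa/3$. Every $s\in X$ with $\hat S_{cs}\ge\hat S_{cs^*}$ is good for $X$.*

*Proof.* Part (i) restates Definition 2. For (ii), since $n\ge5$, the edge that defines $X$ shares an endpoint with a different, internal edge. The two branches at that end of the internal edge lie in $X$ and in $L\setminus X$, so (i) applies. In (iii), $S_{cs}\ge S_{cs^*}-2\eta$, and hence $q_X(s)\ge1-6\eta/\kappa>1/3$. □

Define
$$S^-_{uv}=\max\{0,\hat S_{uv}-2\eta\},\qquad S^+_{uv}=\hat S_{uv}+2\eta.$$
These bounds are deliberately wider than (A) requires. The extra width will penalize leaves of low quality.

For disjoint sets of leaves $\{u,u'\}$ and $\{v,v'\}$, we say that $uu'|vv'$ is *certified* if $u=u'$, or $v=v'$, or
$$S^-_{uu'}S^-_{vv'}>\min\{S^+_{uv}S^+_{u'v'},\ S^+_{uv'}S^+_{u'v}\}.$$
This is an interval form of the four-point condition (Buneman 1971). We apply it to approximate versions of the short quartets of Erdős et al. (1999a).

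**Lemma 2.**

*(i) If $uu'|vv'$ is certified, then the path from $u$ to $u'$ is disjoint from the path from $v$ to $v'$. For this, (A) suffices.*

*(ii) If $u,u',v,v'$ are good for the branches $A,A',B,B'$ around an internal edge, then $uu'|vv'$ is certified.*

*Proof.* In (i) we may assume that the four leaves are distinct. Among the three products of similarities given by their pairings, the pairing with disjoint paths has the largest product, and the other two are equal. A product that strictly exceeds another therefore belongs to that pairing.

For (ii), let $\phi=1-\theta^2$ and $\Pi=S_{uu'}S_{vv'}$, so that $S_{uv'}S_{u'v}=\theta^2\Pi$. Since $3\eta=\epsilon\kappa/9$ and the leaves are good, Definition 2 gives
$$3\eta\le\epsilon\phi\,\min\{S_{uu'},\ S_{vv'},\ \theta^{-2}S_{uv'},\ \theta^{-2}S_{u'v}\}.$$
Consequently,
$$S^-_{uu'}S^-_{vv'}\ge\Pi(1-\epsilon\phi)^2,\qquad S^+_{uv'}S^+_{u'v}\le\Pi(\theta^2+2\epsilon\phi+\epsilon^2\phi^2).$$
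In the second bound, the term $9\eta^2$ was estimated by $(\epsilon\phi S_{uu'})(\epsilon\phi S_{vv'})$. The two right-hand sides differ by $\Pi\phi(1-4\epsilon)>0$. □

### 2.2 Moving along an edge

As in the HGT algorithms, an internal node is represented by a *triplet*: three distinct leaves whose connecting paths meet at that node, the *center*. Our triplets are ordered. A triplet is *good* if each of its leaves is good for its own branch at the center.

A triplet with leaves $u,u',c$ gives a *pointer* $(u,u';c)$. Its *base* is the center, and it points along the first edge toward $c$. Each triplet thus gives three pointers. A leaf $u$ gives one pointer $(u,u;c)$ with base $u$, where $c\ne u$ maximizes $\hat S_{uc}$. This $c$ is good for $L\setminus\{u\}$ by Lemma 1(ii) and (iii). The pointers of leaves and of good triplets are called *good*.

> **Procedure** Move$(u,u';c)$
>
> **M1** Call $s\notin\{u,u',c\}$ a *candidate* if $uu'|cs$ is certified. If there is no candidate, return the leaf $c$.
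>
> **M2** Choose the candidate $w$ with the largest score $\sigma(w)=\max\{S^-_{uw},S^-_{u'w}\}/S^+_{cw}$. Among equal scores, prefer larger $\hat S_{cw}$.
>
> **M3** Among the leaves $s\notin\{c,w\}$ for which $us|cw$ or $u's|cw$ is certified, choose the leaf $p$ with the largest $\hat S_{cp}$.
>
> **M4** Return the triplet $(p,c,w)$.

A call is a *move*. It consists of two scans of the leaves, and takes $\mathcal O(n)$ time and $\mathcal O(1)$ words. Line M3 always has a choice, since $u$ qualifies.

**Lemma 3.** *Let a pointer $(u,u';c)$ have base $z$ and point along the edge $zy$.*

*(i) The move ends at a node other than $z$ on the path from $z$ to $c$. If it returns $(p,c,w)$, then $p$ lies in the direction of $z$ from the new center. For this, (A) suffices.*

*(ii) If the pointer is good, the move returns $y$ when $y$ is a leaf, and a good triplet with center $y$ otherwise.*

*Proof.* Let $C\ni c$ be the branch beyond $zy$, and let $P=L\setminus C$. By Lemma 2(i), all candidates lie in $C\setminus\{c\}$. The center of $u,c,w$ is therefore strictly between $z$ and $c$. By the same lemma, a leaf admitted in M3 is joined to $u$ or $u'$ by a path that avoids this center. This proves (i), and also (ii) when $y$ is a leaf.

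Suppose that $y$ is internal, with branches $P$, $C'\ni c$ and $W$. Then $c$ is good for $C'$. Let $w^*$ be best for $W$. It is a candidate, by Lemma 2(ii) if $u\ne u'$ and by definition otherwise.

Assume without loss of generality that $S_{zu}\ge S_{zu'}$. Then $u$ is good for $P$, and every candidate $s$ satisfies
$$\frac{S_{us}-3\eta}{S_{cs}+3\eta}\le\sigma(s)\le\frac{\max\{0,S_{us}-\eta\}}{S_{cs}+\eta}.\tag{2}$$

*Step 1: $w\in W$.* This is clear if $C'=\{c\}$. Otherwise the edge from $y$ to $C'$ is internal. Let $\theta$ be its similarity, and put $\phi=1-\theta^2$ and $R=S_{uy}/S_{cy}$. If $x$ is the center of $u,c,s$ for a candidate $s$, then $S_{us}/S_{cs}=R\,S_{yx}^2$. By (2), candidates in $C'$ therefore score at most $\theta^2R$.

Lemma 1(i) gives $S_{uw^*}\ge\kappa/(3\phi)$ and $S_{cw^*}\ge\theta^2\kappa/(3\phi)$. Hence
$$\sigma(w^*)\ge R\,\frac{1-\epsilon\phi}{1+\epsilon\phi\theta^{-2}}=\theta^2R\,\frac{1-\epsilon\phi}{1-(1-\epsilon)\phi}>\theta^2R.$$

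*Step 2: $w$ is good for $W$.* Put $q=q_W(w)$. If $\sigma(w)>0$, then (2) gives
$$\frac{S_{uw^*}-3\eta}{S_{cw^*}+3\eta}\le\sigma(w^*)\le\sigma(w)\le\frac{S_{uw^*}-\eta/q}{S_{cw^*}+\eta/q}.$$
The function $t\mapsto(S_{uw^*}-t)/(S_{cw^*}+t)$ is strictly decreasing for $t\ge0$, so $q\ge1/3$.

If $\sigma(w)=0$, then all scores vanish. Thus $S_{uw^*}\le3\eta$ and $S(P,W)\le9\eta<\kappa$. Lemma 1(ii), applied to $W$, now forces $S(C',W)\ge\kappa$, so $S_{cw^*}\ge\kappa/3$. The tie rule in M2 and Lemma 1(iii) show that $w$ is good.

*Step 3: $p$ is good for $P$.* We have $p\in P$ by (i). If $u=u'$, then $P=\{u\}$ and we are done. Otherwise let $p^*$ be best for $P$. One of $u,u'$ lies in a different branch at $z$ from $p^*$. By Lemma 2(ii), applied to that leaf and $p^*,c,w$, line M3 admits $p^*$. Lemma 1(ii) gives $S_{cp^*}\ge\kappa/3$, and Lemma 1(iii) finishes the proof. □

The threshold $1/3$ is restored by every move, so errors do not accumulate along a walk.

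We also need to recognize a node from two different triplets. Given a triplet $F$, make the move from each of its pointers $(u,u';c)$. Let $w$ be the leaf chosen in M2, or $w=c$ if the move returns a leaf. A leaf $s\notin\{u,u'\}$ *passes for* $c$ if $uu'|cs$ or $uu'|ws$ is certified. A triplet $F'$ *matches* $F$ if its leaves pass for three different leaves of $F$. After the three moves, each $F'$ is tested in constant time.

**Lemma 4.** *Matching triplets have the same center, and corresponding leaves lie in the same branch. For this, (A) suffices. Conversely, good triplets with the same center match.*

*Proof.* By Lemma 2(i), a leaf that passes for $c$ lies in the branch $C$ containing $c$. Conversely, let $F$ be good and let $s$ be good for $C$. If $C=\{c\}$, then $s$ passes by definition. Otherwise $s$ is good for $W$ or for $C'$, in the notation of the preceding proof. Lemma 2(ii) then certifies $uu'|cs$ or $uu'|ws$, respectively. □

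Lemma 4 lets us *retrace* a path for which we hold good triplets with the directions of the path marked. We start at one end, either from a leaf or from a new good triplet. At each internal node we match the current triplet with the stored one and move in the corresponding direction. This takes $\mathcal O(1)$ moves per edge. The new triplets depend only on the start and on the path, and not on the stored triplets.

### 2.3 Naming the nodes

The *height* $h(x)$ of a node is the number of edges between $x$ and a nearest leaf, so $h(x)\le\varrho$. In this subsection and the next two, distances count edges. From a good triplet for $x$, depth-first searches of increasing depth find $h(x)$ and the nearest leaf with the least label. They use $\mathcal O(2^{h(x)})$ moves and $\mathcal O(h(x))$ words. Retracing from that leaf gives a triplet that depends only on $x$. Doing this everywhere can cost order $n\log n$ moves, so we do it only at selected nodes.

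**Definition 3.** An internal node of height $k$ is *plain* if its neighbors have heights $k-1$, $k-1$ and $k+1$. The last of these is its *superior*. All other internal nodes are *anchors*. The *zone* of an anchor $t$ consists of $t$ and the plain nodes whose chain of superiors ends at $t$. Its *level* is $h(t)$.

The zones partition the internal nodes into subtrees.

**Lemma 5.** *At most $2^{1-k}n$ nodes have height at least $k\ge1$. Moreover,*
$$\sum_{t\text{ an anchor}}2^{h(t)}<4n.$$

*Proof.* Let $\Psi_k$ be the forest induced by the nodes of height at least $k$. Suppose it has $N_k$ nodes and $c_k$ components. Let $m_k$ count the edges with both ends at height $k$.

Exactly $3N_{k+1}-(N_{k+1}-c_{k+1})$ edges have an endpoint in $\Psi_{k+1}$. Together with those $m_k$ edges, they form the $N_k-c_k$ edges of $\Psi_k$. Thus
$$N_k-2N_{k+1}=c_k+c_{k+1}+m_k.\tag{3}$$
Since $N_1=n-2$, the first claim follows.

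An anchor of height $k$ has a neighbor of height $k-1$, and it is of one of three kinds.

- It has a neighbor of height $k$. There are at most $2m_k$ such anchors.
- All its neighbors have height $k-1$. It is then a component of $\Psi_k$, so there are at most $c_k$ such anchors.
- Two neighbors have height $k+1$. It then links two components of $\Psi_{k+1}$. These links form no cycle, so there are at most $c_{k+1}$ such anchors.

By (3), the sum is at most $2\sum_{k\ge1}2^k(N_k-2N_{k+1})=4N_1$. □

The *name* of an anchor is the triplet obtained by retracing from its nearest leaf of least label. The name of a plain node is the triplet obtained by moving to it from the name of its superior. Names are good triplets, and they depend only on the node and the input. A leaf is named by its label. The *trail* of an internal node $x$ is the list of names on the path from its anchor to $x$.

**Lemma 6.** *Given a good triplet for a node in a zone of level $K$, its trail can be computed with $\mathcal O(2^K)$ moves and $\mathcal O(K)$ words.*

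*Proof.* Compute the heights of the node and of its neighbors. If it is plain, pass to its superior and repeat, storing the path. The height grows by one each time, so the costs sum to $\mathcal O(2^K)$. At the anchor, compute its name and retrace the stored path. □

We call this operation a *load*. While walking inside a zone, we must also detect its boundary, and computing a height at every step would be too expensive.

**Lemma 7.** *Let $Z$ be a zone of level $K$. Given the trail of $y\in Z$ and an edge to an internal neighbor $x$ other than the superior of $y$, one can test whether $x\in Z$ in $\mathcal O(K)$ words. Testing every such pair $(y,x)$ once takes $\mathcal O(2^K)$ moves in total.*

*Proof.* Root the tree at the anchor $t$. All nodes at distance less than $K$ from $t$ are internal. Moves outward from the name of $t$ give each of them a triplet, which orders its children from left to right. On $Z$ these triplets are the names. Call the nodes at distance $K$ from $t$ *bottom nodes*.

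Let $x$ be at distance $d$ from $t$, so that $h(y)=K-d+1$. The node $x$ belongs to $Z$ exactly when it is plain with superior $y$. This is impossible if $d=K$. For $d<K$, the bottom nodes below $x$ form a left half and a right half. We claim that $x\in Z$ if and only if both halves contain a leaf.

Indeed, a node at distance $i$ from $t$ has height at least $K-i$. If both halves contain a leaf, then $x$ has height $K-d$ and its children have height $K-d-1$, as required. Conversely, if $x$ is plain with superior $y$, then both children have height $K-d-1$. Their nearest leaves cannot be reached through the higher node $x$, so those leaves lie in the two halves.

To perform the test, scan both halves by depth-first search *from the middle outward*: the left half from right to left, and the right half from left to right. Stop each scan at its first leaf. If the test inspects $j$ bottom nodes that are not leaves, it takes $\mathcal O(K-d+1+j)$ moves. There are $3\cdot2^{d-1}$ nodes at distance $d$, so the terms $K-d+1$ sum to $\mathcal O(2^K)$.

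It remains to show that a bottom node $v$ that is not a leaf is inspected at most twice. Suppose that it is inspected by the tests of $x$ and of a proper descendant $x'$. By symmetry, let $v$ be in the right half of $x$. The test of $x$ shows that no bottom node below $x'$ and to the left of $v$ is a leaf. If $v$ is in the right half of $x'$, this covers the entire left half of $x'$. If $v$ is in the left half, the test of $x'$ shows that the rest of that half has no leaf either. In both cases $x'\notin Z$, so no proper descendant of $x'$ is tested. Hence three ancestors of $v$ cannot all inspect it. □

### 2.4 Topology reconstruction in small space

The name of an internal node orders its three edges cyclically. Start at leaf 1, and leave each node by the edge that follows the edge of arrival. This *tour* crosses every edge once in each direction before it returns to leaf 1. The algorithm follows the tour and keeps one *slot* for each level. Slot $K$ holds the trail of the most recently visited node whose zone has level $K$.

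> **Algorithm** Triplet Walk
>
> **Input:** $\hat S$ and $\eta$. **Output:** the edges of $\Psi$.
>
> **W1** Move from leaf 1 and load the trail of the node reached.
>
> **W2** **repeat**, with $y$ the current node and $yx$ the next edge of the tour:
>
> **W3** &emsp;If $x$ is the superior of $y$, delete the last name of the current trail. Otherwise move to $x$ and take the first applicable case among W4–W7.
>
> **W4** &emsp;If $x$ is a leaf, stop when $x=1$, and otherwise return to $y$.
>
> **W5** &emsp;If $x$ is in the zone of $y$ (Lemma 7), append the new triplet to the trail.
>
> **W6** &emsp;If the last name in some slot matches the new triplet, resume that slot's trail.
>
> **W7** &emsp;Load the trail of $x$ into the slot of its level.
>
> Whenever an edge is crossed, including in W1, print the two names if the departing one is smaller in a fixed order.

After a load, the edge of arrival is identified by matching the new triplet with the name.

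**Theorem 1.** *Under (A) and (B), Triplet Walk prints $\Psi$ in $\mathcal O(n^2)$ time using $\mathcal O(\varrho^2)=\mathcal O(\log^2 n)$ words of work space.*

*Proof.* By Lemmas 3, 4, 6 and 7, the algorithm follows the tour and knows the name of each node it visits. Distinct nodes have distinct names, so every edge is printed exactly once. There are at most $\varrho$ slots of $\mathcal O(\varrho)$ words, and the subroutines use $\mathcal O(\varrho)$ more.

The tour has $4n-6$ steps. Apart from tests and loads, a step takes $\mathcal O(1)$ moves and $\mathcal O(\varrho)$ further time. Each pair $(y,x)$ is tested at most once. By Lemmas 7 and 5, all tests together take $\mathcal O(n)$ moves.

To count the loads, fix a level $K$ with $M\ge1$ zones. List the zones of this level in the order in which the tour visits them, merging consecutive repetitions. A zone is connected, so the tour re-enters it at the node from which it left. If no other zone of level $K$ was visited in between, line W6 succeeds. There is therefore at most one load for each entry of the list.

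Any two zones are separated by an edge, which is crossed only twice. The list thus contains no subsequence $Z,Z',Z,Z'$ with $Z\ne Z'$. A sequence on $M$ symbols with this property and with no equal adjacent entries has length at most $2M-1$ (Davenport and Schinzel 1965). By Lemmas 6 and 5, the loads at all levels take $\mathcal O(n)$ moves.

The algorithm makes $\mathcal O(n)$ moves in total, each in $\mathcal O(n)$ time. □

Cutoffs enforce the bounds $\mathcal O(n^2)$ and $\mathcal O(\log^2n)$ on inputs that violate (A) or (B).

### 2.5 Constant space without parameters

For this variant, name *every* internal node by retracing from its nearest leaf of least label. By Lemma 5, heights are at most $1+\log_2n$. A search path therefore fits in $\mathcal O(1)$ words as a string of turns, and any triplet on it can be recomputed by replaying that string. Naming a node $x$ now takes $\mathcal O(h(x)2^{h(x)})$ moves and $\mathcal O(1)$ words. By Lemma 5, the whole tour takes $\mathcal O(n^2\log^2n)$ time.

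We add a check that detects failure when $\eta$ is too large. A *port* is a leaf, or a triplet with one of its three pointers selected. For a port $\pi$, compute $\mu(\pi)$ as follows. Make the move from its pointer. If a leaf is returned, that leaf is $\mu(\pi)$. If $(p,c,w)$ is returned, run the naming procedure, verify that its result matches $(p,c,w)$, and select the pointer that corresponds to $p$. Let $\nu$ advance the selection cyclically, fixing the leaves.

The *checked tour* starts with $\pi_0=1$, sets $\pi_{i+1}=\nu(\mu(\pi_i))$, and verifies that $\mu(\mu(\pi_i))=\pi_i$. It *accepts* if it first returns to $\pi_0$ after exactly $4n-6$ steps. It rejects if a procedure or a verification fails, or if the above bounds on height or time are exceeded.

**Lemma 8.** *Under (A) alone, a checked tour that accepts has traced $\Psi$. Under (A) and (B), it accepts.*

*Proof.* The second claim follows from Lemmas 3 and 4. For the first, let $G$ be the connected graph whose vertices are the names encountered and whose edges are the pairs $\{\pi_i,\mu(\pi_i)\}$. By the verification, each port belongs to at most one edge.

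By Lemma 3(i) and the first part of Lemma 4, each edge of $G$ represents a nontrivial path in $\Psi$. Different edges at a vertex leave the corresponding node in different directions. A walk without backtracking in $G$ therefore represents a walk without backtracking in $\Psi$. It follows that $G$ is a tree and that its vertices represent distinct nodes.

The $4n-6$ ports $\pi_i$ form a cycle of a deterministic map, so they are distinct. Hence $G$ has at least $2n-3$ edges, and its vertices represent all $2n-2$ nodes of $\Psi$. Suppose that the path represented by an edge $xy$ of $G$ had an interior node $z$. The path from $x$ to $z$ in $G$ would leave $x$ in the same direction. It would thus begin with $xy$ and pass beyond $z$, which is impossible. So $G=\Psi$. □

*Checked TW* runs the checked tour silently with $\eta=1,\frac12,\frac14,\dots$. It repeats the first accepting run with the output switched on.

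**Theorem 2.** *If all entries of $\hat S$ have error at most $\kappa/220$, then Checked TW prints $\Psi$ from $\hat S$ alone. It uses $\mathcal O(1)$ words and $\mathcal O(n^2\log^2n\,\log(2/\kappa))$ time.*

*Proof.* One of the values of $\eta$ lies in $(\kappa/220,\kappa/110]$. It satisfies (A) and (B), and all earlier values satisfy (A). Apply Lemma 8. □

## 3 Statistical efficiency of Triplet Walk

The preceding theorems allow arbitrary errors within the error bar, so a single union bound gives the main result.

**Theorem 3.** *Let $\hat S$ be an $(a,b)$-regular estimator for a weighted tree with $n\ge5$ leaves and margin $\kappa$. Let $0<\delta<1$, and put $\eta=\sqrt{\ln(an^2/\delta)/(b\ell)}$. If*
$$\ell\ge\frac{110^2\ln(an^2/\delta)}{b\kappa^2},$$
*then with probability at least $1-\delta$, Triplet Walk recovers the topology in $\mathcal O(n^2)$ time and $\mathcal O(\varrho^2)=\mathcal O(\log^2n)$ words. In particular, a sample length*
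$$\ell=\mathcal O\!\left(\frac{\log(an/\delta)}{b\,S_0^{4\varrho+2}S_1^2}\right)$$
*suffices. With four times as many sites, Checked TW succeeds with the same probability.*

*Proof.* By Definition 1, condition (A) fails with probability at most $\binom n2ae^{-b\ell\eta^2}<\delta$. The bound on $\ell$ is condition (B), and quadrupling $\ell$ halves $\eta$. Apply Theorems 1 and 2, and Equation (1). □

The margin can be much larger than the similarities within a short quartet. Take a caterpillar whose pendant edges have similarity $1/2$ and whose internal edges have a small similarity $\theta$. Definition 2 gives
$$\kappa=(1-\theta^2)\theta/4,\tag{4}$$
so the sample length grows as $\theta^{-2}$. Every quartet around a middle edge contains a pair with similarity at most $\theta^3/4$. Guaranteeing that all six of its distances are accurate would cost order $\theta^{-6}$.

## 4 Lower bounds

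**Lemma 9.** *For every weighted tree and every $d>\kappa$, there is a weighted tree with a different topology whose leaf similarities all differ from the given ones by at most $d$.*

*Proof.* Let $e=xy$ attain the margin, and let $f=-\ln\theta$ be its length. By symmetry there are two cases in Definition 2.

Suppose that the minimum is $\alpha\alpha'$. Give $e$ length zero, and add $f$ to the other two edges at $x$. Only the similarities between $A$ and $A'$ change. They are multiplied by $\theta^2$, so they change by at most $(1-\theta^2)\alpha\alpha'=\kappa$.

Suppose that the minimum is $\alpha'\beta/\theta$. Comparison with $\beta\beta'$ gives $\alpha'<\theta$. Let $e'$ be the edge from $x$ toward $A'$, and let $f'$ be its length. If $e'$ is pendant, then $\alpha'<\theta$ means $f'>f$. Shorten $e$ and $e'$ by $\min\{f,f'\}$, and lengthen the third edge at $x$ by the same amount. Only the similarities between $A'$ and $B\cup B'$ change, by at most $\theta\alpha'\beta(\theta^{-2}-1)=\kappa$.

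In both cases some internal edge now has length zero. Exchanging two subtrees across it changes the topology but no similarity. Finally, give all edges of length zero a sufficiently small positive length. □

Thus, on every tree, errors of any size above $\kappa/2$ can make the topology ambiguous: the input may be the average of the two similarity matrices. Theorem 1 is within a factor of 55 of this limit.

**Theorem 4.** *Let $0<\delta<1/2$, and require the guarantees below for every $(a,b)$-regular estimator.*

*(i) Suppose that an algorithm recovers a given weighted tree of margin $\kappa$ with probability at least $1-\delta$. Suppose also that on every tree it prints a wrong topology with probability at most $\delta$, being allowed to give up. Then*
$$\ell\ge\frac{\ln(a/(2\delta))}{b\kappa^2}.$$

*(ii) Let $\varrho\ge2$ and $S_0\le1-S_1$. An algorithm that recovers every tree with these parameters with probability at least $1-\delta$ needs*
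$$\ell\ge\frac{\ln(a/(2\delta))}{b\,S_0^{4\varrho}S_1^2}.$$

*Proof.* Let $S$ and $S'$ be similarity matrices of different topologies that differ by at most $d$ in each entry. On the first tree, use the estimator $\hat S=S$. On the second, let $\hat S=S$ with probability $\lambda=\min\{1,ae^{-b\ell d^2}\}$, and $\hat S=S'$ otherwise. Both estimators are regular. An algorithm that succeeds on the first tree with probability at least $1-\delta$ errs on the second with probability at least $\lambda/2$. Hence $\lambda\le2\delta<1$, which gives $\ell\ge\ln(a/(2\delta))/(bd^2)$.

For (i), use Lemma 9 and let $d$ decrease to $\kappa$. For (ii), take two complete binary trees of height $\varrho$ whose edges have similarity $S_0$. Join their roots by an edge of similarity $1-S_1$. Exchanging two subtrees across this edge preserves the parameters and changes each similarity by at most $S_1S_0^{2\varrho}$. □

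For $\delta\le1/n$, part (i) matches Theorem 3 up to an absolute constant. By Lemma 8, the checked tour with the $\eta$ of Theorem 3 meets both requirements of (i). Part (ii) shows that the coefficient of $\varrho$ cannot be lowered.

Lower bounds on distance queries go back to King et al. (2003). We include the short argument for our error model.

**Theorem 5.** *An algorithm that recovers the topology with probability at least $1/2$ whenever (A) and (B) hold must read $\Omega(n^2)$ entries in the worst case.*

*Proof.* Consider the $n!/8$ labeled caterpillars of Equation (4), with $\theta=1/200$ and $\eta=\kappa/110$. Since $\theta^2/4\le\eta$, we may report all similarities of at most $\theta^2/4$ as zero, and the others exactly. Only $n+1$ pairs then have nonzero entries, and these take two values.

Fix the random choices so that the algorithm succeeds on at least half of these inputs. If it reads at most $Q$ distinct pairs, where $Q\ge n+1$, the number of possible answer sequences is at most
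$$\sum_{j\le n+1}\binom Qj2^j\le\Big(\frac{2eQ}{n+1}\Big)^{n+1}.$$
This number must be at least $n!/16$, so $Q=\Omega(n^2)$. □

## 5 Concluding remarks

For algorithms that rely only on the regularity of the estimator, the best possible error tolerance and running time can be reached together, up to constant factors, in polylogarithmic space. The lower bounds concern that setting only. Methods that exploit the joint distribution of many leaves, such as those cited in §1.2 for short edges, can use fewer sites in particular models.

We have not optimized the constant 110, and we report no experiments. We also leave open whether a single algorithm can combine the $\mathcal O(n^2)$ time of Theorem 1 with the constant space and the absence of parameters of Theorem 2.
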